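# A SHARP ORACLE INEQUALITY FOR SLOWLY COOLED ROBUST-SL0 ON RESTRICTED-ISOMETRY TIGHT FRAMES IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Robust-SL0 differs from the smoothed $\ell^0$ algorithm (SL0) in one line: it projects onto the data only when the residual exceeds a tolerance. We show that this line selects a threshold automatically, and we prove an asymptotic oracle inequality for the vector that the iteration returns. The dictionary is an $n\times m$ tight frame of bounded redundancy, with a restricted isometry property that has polylogarithmic slack. The noise is white Gaussian with variance $\nu^2$. The sparsity $k$ is at least polylogarithmic, and the signal to noise ratio obeys a superpolynomial upper bound. The smoothing parameter decreases slowly, and the algorithm stops after a prescribed number of consecutive steps without projection.

For $k$ somewhat above $\sqrt n$, one tolerance gives the minimax squared error $2k\nu^2\log(m/k)$. Another gives the oracle error $k\nu^2$ when all coefficients exceed the detection threshold by a fixed factor. Both hold up to a factor arbitrarily close to one. A tolerance that does not use $k$ loses factors of at most about two and four, respectively. On signals of the second kind, SL0 and basis pursuit are worse by unbounded factors.

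**Index Terms**— Sparse representation, smoothed $\ell^0$ norm, oracle inequality, discrepancy principle, basis pursuit

### 1. INTRODUCTION

Sparse solutions of underdetermined linear systems are usually sought from noisy data. Let $A\in\mathbb R^{n\times m}$ be a dictionary with columns of nearly unit norm. We observe $x=As_0+\nu g$, where $s_0$ has at most $k$ nonzero entries and $g$ is standard Gaussian. A natural estimate solves $\mathcal P_{0,\epsilon}:\min\|s\|_0$ s.t. $\|As-x\|_2\le\epsilon$. This problem is combinatorial, so it is often replaced by noise-aware basis pursuit (BP), $\mathcal P_{1,\epsilon}$, which uses the $\ell^1$ norm [2].

There are two standard benchmarks. An oracle that knows the support has squared error about $k\nu^2$. Without that knowledge, coefficients below
$$\tau=\nu\sqrt{2\log(m/k)}$$
cannot be located, and the minimax squared error is about $k\tau^2$ [5].

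Eftekhari et al. [1] proposed Robust-SL0, a variant of SL0 [3], and reported that it outperforms both SL0 and BP in noise. Their theorem does not explain this observation. It concerns a global maximizer which the algorithm is not shown to find, and it bounds the squared error by a multiple of $\epsilon^2\approx n\nu^2$. The convergence analysis in [4] treats SL0 with a spline kernel and a projection at every step.

More is known for other estimators. The Dantzig selector comes within a factor $O(\log m)$ of the oracle [6]. False discovery rate thresholding in orthogonal designs [7] and SLOPE in Gaussian designs [8] attain the minimax constant adaptively. Convex penalties, however, bias large coefficients [9]. Concave penalties [10] and iterative hard thresholding with decreasing thresholds [11] combine the minimax rate with oracle behavior on strong signals. Stopping when the residual reaches the noise level, known as the discrepancy principle, has been analyzed for spectral cut-off [12] and for greedy selection [13]. The balance between bias and variance found there is the origin of the factor two below.

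In this paper we analyze the Robust-SL0 iteration itself. Let $s^{\rm or}$ be the oracle least squares estimate, and let $B$ be the energy of its entries below $(1+\gamma)\tau$. Let $E$ be $\epsilon^2$ minus the squared residual of the oracle. For any fixed $\gamma\in(0,1)$ we prove
$$\|\hat s-s^{\rm or}\|_2^2\le B+|E-B|+\gamma\,(k\nu^2+B+|E|)$$
with probability tending to one. The result needs a restricted-isometry tight frame, a slow schedule, a stopping rule and $|E|\le3k\tau^2$. The full assumptions are (A1)–(A5) in Section 4. To our knowledge, a signal-by-signal bound with this exact threshold and these leading constants has not been established for an efficient algorithm on deterministic redundant frames. We do require polylogarithmically more measurements than [8, 10, 11].

Sections 2 and 3 describe SL0 and Robust-SL0. The oracle inequality is proved in Section 4. Section 5 gives lower bounds for SL0, for BP and for arbitrary estimators, and Section 6 concludes.

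### 2. SMOOTHED $\ell^0$

SL0 performs gradient ascent on $\sum_i e^{-s_i^2/2\sigma^2}$ while decreasing $\sigma$, and projects onto $As=x$ after every step. With the step size $\mu_0=1$ used in [1], the gradient step applies the shrinkage
$$\eta_\sigma(a)=a\,(1-e^{-a^2/2\sigma^2})$$
to each coordinate. For $a>0$, $\eta_\sigma(a)$ decreases as $\sigma$ grows. The loss $a-\eta_\sigma(a)$ is at most $\sigma$, and it is decreasing in $a$ for $a\ge\sigma$.

Let $\Psi$ be a composition of $j\ge1$ shrinkages, the first with parameter $\sigma$ and the others with parameters at most $\sigma$. Then $\Psi$ is odd and increasing, and for $a>0$,
$$\frac{\Psi(a)}a\in(0,1)\ \text{is increasing in }a,\qquad \Psi(a)\le\frac{a^3}{2\sigma^2},\qquad a-\Psi(a)\le j\sigma. \tag{1}$$

### 3. ROBUST-SL0

Robust-SL0 omits the projection whenever the shrunken vector has residual at most $\epsilon$. We call such a vector *accepted*, and otherwise *rejected*. The number of outer iterations is left to the user in [1]. We fix it by stopping after $J$ consecutive acceptances. Apart from this rule, Fig. 1 is the algorithm of [1] with $\mu_0=1$.

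> - Initialization: $s\leftarrow A^T(AA^T)^{-1}x$ and $\sigma\leftarrow2\|s\|_\infty$.
> - Repeat:
>   1. Do $L$ times:
>      - a) $s\leftarrow\eta_\sigma(s)$.
>      - b) If $\|As-x\|_2>\epsilon$, set $s\leftarrow s-A^T(AA^T)^{-1}(As-x)$.
>      - c) If the last $J$ shrunken vectors were all accepted, return $\hat s=s$.
>   2. $\sigma\leftarrow c\sigma$.

Fig. 1. Robust-SL0 with the stopping rule.

A *run* is the sequence of shrinkages that follows the initialization or a projection. Number the runs $l=0,1,\dots$, and let $l_*$ be the last one. Run $l$ starts from a vector $p_l$ with parameter $\sigma_l$, and it applies a composition $\Psi_l$ of at most $J$ shrinkages. When $AA^T=\delta^{-1}I$, the algorithm reads
$$u_0=0,\qquad p_l=u_l+\delta A^T(x-Au_l),\qquad u_{l+1}=\Psi_l(p_l).$$
The vectors $u_1,\dots,u_{l_*}$ are rejected, and all other shrunken vectors are accepted. The last run has exactly $J$ steps, and $\hat s=u_{l_*+1}$.

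Two observations guide the analysis. A long run acts like a hard threshold that rises with time. A rejection can occur only after almost all of the noise introduced by the last projection has been removed. The residual test therefore chooses the threshold.

### 4. ORACLE PROPERTIES OF ROBUST-SL0

Fix $\delta_0,\gamma\in(0,1)$ and a set $S$ of $k$ indices. We write $\|\cdot\|$ for the Euclidean and operator norms. The vector $w_T$ is $w$ with its entries outside $T$ set to zero. Let $s^{\rm or}$ minimize $\|As-x\|$ over vectors supported in $S$, and put
$$E=\epsilon^2-\|As^{\rm or}-x\|^2,\qquad B=\sum_{i:\,|s_i^{\rm or}|\le(1+\gamma)\tau}(s_i^{\rm or})^2 .$$
For a sufficiently large constant $\alpha=\alpha(\delta_0,\gamma)$ we assume the following.

- **(A1)** $AA^T=\delta^{-1}I$, where $\delta=n/m\ge\delta_0$.
- **(A2)** $J\ge(\log m)^\alpha$, $c=1-J^{-2}$ and $1\le L\le J$.
- **(A3)** $J^\alpha\le k\le mJ^{-\alpha}$, and $\|A_T^TA_T-I\|\le J^{-\alpha}$ whenever $|T|\le kJ^\alpha$.
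- **(A4)** $s_0$ is supported in $S$, and $\|s_0\|\le\nu e^{\sqrt J}$.
- **(A5)** $|E|\le3k\tau^2$.

For polylogarithmic $J$, the isometry condition holds with high probability up to $k=m/\mathrm{polylog}(m)$ for uniformly random tight frames [14] and for random rows of a Hadamard matrix [15].

The algorithm is scale equivariant, so **all lemmas and proofs take $\nu=1$**. Constants $C$ and the notation $O(\cdot)$ depend only on $\delta_0$. We choose $\beta$ to be a small multiple of $\gamma^2$, depending on $\delta_0$, and then take $\alpha\ge41$ large. Terms $o(\cdot)$ refer to $m\to\infty$ and are uniform in everything except these constants. Note that $\tau\to\infty$ and $\tau^2\le2\log m$. By (A2), all parameters used in runs $l$ and $l+1$ lie in $[(1-2/J)\sigma_l,\sigma_l]$.

Define
$$z=A^Tg,\qquad v=s_0+z,\qquad H=A^TA-I,\qquad \Lambda=k+B+|E|=O(k\tau^2).$$
Then $\|H\|\le1/\delta$, and
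$$p_l=(1-\delta)u_l+\delta(v+\zeta_l),\qquad\text{where }\ \zeta_l=H(s_0-u_l). \tag{2}$$
We accumulate the interference $\zeta_l$ entrywise by $Z_{-1}=0$ and $Z_l=(1-\delta)Z_{l-1}+|\zeta_l|$. Finally, let $K=kJ^{40}$, and let $\|w\|_{(K)}$ be the Euclidean norm of the $K$ entries of $w$ largest in magnitude. Six lemmas precede the main result.

**Lemma 1:** Let $N(h)=\#\{i\notin S:|z_i|\ge h\}$ and $\pi(h)=\Pr(|\mathcal N(0,1)|\ge h)$. With probability $1-o(1)$,
$$\|z\|_\infty\le2\sqrt{\log m},\qquad \|z_S\|^2=(1+o(1))k,\qquad \sum_{i\in S,\,|z_i|>\sqrt\tau}z_i^2=o(k),$$
$$|N(h)-m\pi(h)|\le o(m\pi(h))+k/J\qquad\text{for all }h\in[\tau/2,3\tau]. \tag{3}$$
In particular, $N(0.9\tau)\ge kJ$ and $N((1+\beta)\tau)\le3k/J$.

*Proof:* The covariance of $z$ is $G=A^TA$. By (A3), the first three claims follow from a union bound, Chebyshev's inequality and Markov's inequality, respectively.

Since $G^2=G/\delta$, the correlation coefficients of $z$ satisfy $\sum_j\rho_{ij}^2\le C$. The Hermite expansion of a centered even function starts in degree two. Hence the indicators of $|z_i|\ge h$ and $|z_j|\ge h$ have correlation at most $\rho_{ij}^2$.

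In the stated range, changing $h$ by $o(1/\tau)$ changes $\pi(h)$ by a factor $1+o(1)$. Thus $\mathbb EN(h)=(1+o(1))m\pi(h)$ and $\operatorname{Var}N(h)\le Cm\pi(h)$. A deviation of $(m\pi(h)+k)/J$ from the mean has probability at most $CJ^2/k$. Take a union bound over a grid of mesh $1/J$, which has at most $J^2$ points. Monotonicity of $N$ then gives (3). The last two claims follow from Gaussian tail bounds and $m/k\ge J^\alpha$. ∎

From now on we work on this event, and the argument is deterministic. On $S$ we have $s^{\rm or}-s_0=(A_S^TA_S)^{-1}z_S$. Therefore
$$\|s^{\rm or}-v_S\|=o(\sqrt k),\qquad E=\epsilon^2-\|g\|^2+\|z_S\|^2+o(k). \tag{4}$$
For $T\subset S^c$ let $\Phi_T(w)=\sum_{i\in T}(2w_iz_i-w_i^2)$. For any $w$, with $r=s_0-w$,
$$\begin{aligned}\|Aw-x\|^2-\epsilon^2&=\|g\|^2-\epsilon^2+2\langle z,r\rangle+\|Ar\|^2\\&=\|(w-v)_S\|^2-\Phi_{S^c}(w)-E+\langle r,Hr\rangle+o(k).\end{aligned} \tag{5}$$

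**Lemma 2:** Put $\Theta=4(\beta^{-1}\log\log m)^{1/2}$ and $\Delta=(\log m)^{-2}$. Let $\Psi$ be a composition of $j$ shrinkages with parameters in $[(1-2/J)\sigma,\sigma]$, and let $b\ge2\Theta\sigma$.

(a) If the first $j-1$ shrinkages leave $b$ above $m^{-3}b$, then $b'-\Psi(b')\le\Delta b$ for all $b'\ge(1+2\beta)b$.

(b) If $\Psi(b)\le(1-\beta)b$, then $\Psi'((1-2\Delta)b)\le m^{-3}b$ for every composition $\Psi'$ of at least $j$ shrinkages with parameters in the same interval.

*Proof:* (a) Let $X=b^2/2\sigma^2$. Each shrinkage multiplies a number in $(0,b]$ by at most $1-e^{-(1+\beta)X}$. The hypothesis thus gives $j\le4e^{(1+\beta)X}\log m$.

A number that is at least $(1+\beta)b$ loses at most $2be^{-(1+2\beta)X}$ in one step. Over $j$ steps these losses total at most $8be^{-\beta X}\log m\le\Delta b<\beta b$. So the orbit of $b'$ stays above $(1+\beta)b$, and the claim follows.

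(b) Let $a=(1-\Delta)b$, $X=a^2/2\sigma^2$ and $q=\lfloor\Delta e^X\rfloor$. Monotonicity in the parameter and rescaling give
$$\eta_\sigma^j(b)\le\Psi(b),\qquad \Psi'((1-2\Delta)b)\le\eta_\sigma^j\!\left(\frac{(1-2\Delta)b}{1-2/J}\right)\le\eta_\sigma^j(a).$$
Above $a$, each application of $\eta_\sigma$ loses at most $ae^{-X}$, so $\eta_\sigma^q(b)\ge a$. Consequently
$$\eta_\sigma^j(a)\le\eta_\sigma^{q+j}(b)\le\eta_\sigma^q((1-\beta)b).$$
Since $(1-\beta)b\le(1-\beta/2)a$, the right side is at most $b\exp(-qe^{-(1-\beta/2)X})$. This is at most $m^{-3}b$, because $e^{\beta X/2}\ge(\log m)^8$. ∎

**Lemma 3:** Let $w$ be $p_l$ or any vector of run $l$. If $w_i\ne0$, then $\operatorname{sign}(w_i)(w_i-v_i)\le Z_{l,i}$. Consequently, for every $i$,
$$w_i^2-w_iv_i\le|w_i|Z_{l,i},\qquad |w_i|\le|v_i|+Z_{l,i},\qquad |w_i-v_i|\le|v_i|+Z_{l,i}.$$

*Proof:* Shrinkage preserves signs and reduces magnitudes, so it suffices to treat $w=p_l$. Let $q=\operatorname{sign}(p_{l,i})$. If $qu_{l,i}>0$, induction gives $q(u_{l,i}-v_i)\le Z_{l-1,i}$, and (2) gives the claim. Otherwise,
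$$0<qp_{l,i}\le\delta q(v_i+\zeta_{l,i})\le q(v_i+\zeta_{l,i}),$$
so $q(p_{l,i}-v_i)\le|\zeta_{l,i}|$. ∎

The next lemma contains the main use of the conditional projection. The vector $p_l$ carries dense noise of energy comparable to $n$. A rejected vector, however, must be almost sparse, so the isometry condition applies to it.

**Lemma 4:** We have $\sigma_0>\delta\tau$, and the algorithm stops within $J^4$ shrinkage steps. With $Q_l=\sqrt k\,(J\sigma_l+\tau)$, every run satisfies
$$\|(u_l-v)_S\|\le3Q_l/\delta,\qquad \|Z_l\|_{(K)}\le CJ^{-8}Q_l. \tag{6}$$
For $1\le l\le l_*$ and every $T\subset S^c$,
$$\Phi_T(u_l)\le\|(u_l-v)_S\|^2-E+CJ^{-8}Q_l^2+o(k). \tag{7}$$

*Proof:* We have $p_0=\delta(z+A^TAs_0)$ and $\sigma_0=2\|p_0\|_\infty$. Restricting to $S$ gives $\|s_0\|\le C\sqrt k(\sigma_0+1)$. If $\sigma_0\le\delta\tau$, then $A^TAs_0$ has only $O(k)$ entries above $0.1\tau$ in magnitude. Since $N(0.9\tau)\ge kJ$, this forces $\sigma_0\ge1.6\delta\tau$, a contradiction. Also, (A4) gives $\sigma_0\le4e^{\sqrt J}$.

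Let $C_1=3/\delta$ and $C_2=2C_1+3$. We prove by induction that
$$\begin{gathered}\|(u_l-v)_S\|\le C_1Q_l,\qquad \|s_0-u_l\|\le C_2Q_l,\\ \|\zeta_l\|_{(K)}\le J^{-8}Q_l,\qquad |\langle s_0-u_l,\zeta_l\rangle|\le J^{-8}Q_l^2.\end{gathered} \tag{8}$$
For $l=0$ this follows from the bound on $\|s_0\|$ and from (A3). Assume (8) up to $l$. The ratio of consecutive values of $Q$ lies in $[1-2/J,1]$. Summing a geometric series gives (6), as well as $\|Z_l\|\le CQ_l$.

Suppose that $u=u_{l+1}$ is rejected. Write $Q=Q_l$, $r=s_0-u$ and $d=u_{S^c}$. By (1) and (2),
$$\|(u-v)_S\|\le(1-\delta)C_1Q+J^{-8}Q+Q\le C_1Q_{l+1}.$$
Use the first line of (5), together with $\delta\|Ar\|^2\le\|r\|^2$ and (A5). Rejection gives
$$2\delta\langle z,d\rangle\le\|d\|^2+CQ^2.$$
Moreover, $p_l-s_0-\delta z=(I-\delta A^TA)(u_l-s_0)$ has norm at most $C_2Q$. Hence $Y=\langle p_l,d\rangle$ satisfies
$$2Y\le\|d\|^2+CQ^2+2C_2Q\|d\|.$$
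Since $p_{l,i}u_i\ge u_i^2$ for every $i$, we have $\|d\|^2\le Y$. It follows that
$$\|d\|^2\le Y\le CQ^2. \tag{9}$$

We claim that $\sigma_l>1/J$. Otherwise $Q\le2\sqrt k\tau$. Then all but $O(k)$ of the indices counted by $N(0.9\tau)$ have $|p_{l,i}|\ge\delta\tau/2$. By (1) they have $|u_i|\ge\delta\tau/2-1$. This gives $Y\ge kJ\tau^2/C$, contrary to (9).

By (1), $|p_{l,i}|\ge(\sigma_l^2|u_i|)^{1/3}$, and so $\sum_i|d_i|^{4/3}\le\sigma_l^{-2/3}Y$. Let $d'$ be $d$ with its $K$ largest entries removed. Stechkin's inequality $\|d'\|\le K^{-1/4}\|d\|_{4/3}$ and the bound $Q/\sigma_l\le J^2\sqrt k$ yield
$$\|d'\|\le CQ\left(\frac{Q}{\sigma_l\sqrt K}\right)^{1/2}\le CJ^{-9}Q.$$
Thus $r$ has norm $O(Q)$ and lies within $CJ^{-9}Q$ of a $2K$-sparse vector. Now (A3) and $\|H\|\le1/\delta$ give the last two bounds of (8) for $l+1$. The same decomposition gives
$$\langle|d|,Z_l\rangle\le\|d\|\|Z_l\|_{(K)}+\|d'\|\|Z_l\|\le CJ^{-8}Q^2.$$

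By Lemma 3, $2u_iz_i-u_i^2\ge u_i^2-2|u_i|Z_{l,i}$ for $i\notin S$. Hence both $\|d\|^2$ and $\Phi_T(u)$ are at most $\Phi_{S^c}(u)+CJ^{-8}Q^2$. Since $u$ is rejected, the second line of (5) gives (7) for $l+1$. It also gives $\|d\|\le(C_1+2)Q_{l+1}$. Therefore
$$\|r\|\le\|(u-v)_S\|+\|z_S\|+\|d\|\le C_2Q_{l+1},$$
which closes the induction.

A run with $\sigma_l\le1/J$ must be the last. The parameter starts below $4e^{\sqrt J}$ and falls by a factor $e$ at least every $J^3$ steps. So there are at most $J^4$ steps. ∎

**Lemma 5:** Let $w$ be accepted. Suppose that $\|w_{(S\cup F)^c}\|\le1/m$ for some $F\subset S^c$ with $|F|\le4k/J$. Then $\|w-v_S\|^2\le E_++o(\Lambda)$, where $E_+=\max\{E,0\}$.

*Proof:* Let $T=S\cup F$ and $r=s_0-w$. Lemma 1 gives $\|z_F\|^2=o(k)$ and $|\langle z,r_{T^c}\rangle|=o(1)$. The first line of (5), with (A3) and (A5), shows that $\|r_T\|=O(\sqrt k\tau)$. Hence $\|Ar\|^2=\|r_T\|^2+o(k)$. Using (5) again, together with (4), we get $\|(r+z)_T\|^2\le E+o(k)$. The claim follows from $w-v_S=-(r+z)_T+z_F-r_{T^c}$. ∎

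We now compare the coordinates with a scalar recursion. Suppose that some run has $\sigma_l\le J$, and let $l_0$ be the first. For $h>0$ define
$$P_{l_0}(h)=\delta h,\qquad P_{l+1}(h)=(1-\delta)\Psi_l(P_l(h))+\delta h.$$
By (1), $P_l(h)/h$ lies in $[\delta,1]$ and is continuous and nondecreasing in $h$.

**Lemma 6:** Put $t=J^{-1/2}$. There is a set $\mathcal D$ with $|\mathcal D|\le CkJ^{-6}$ such that, for $i\notin\mathcal D$ and $l_0\le l\le l_*$, we have $Z_{l,i}\le1/J$ and
$$\operatorname{sign}(v_i)p_{l,i}\ge P_l(|v_i|-t)\ \text{ if }|v_i|>t,\qquad |p_{l,i}|\le P_l(|v_i|+t)\ \text{ if }|v_i|\le2\tau.$$

*Proof:* For $l\ge l_0-1$, (6) gives $\|Z_l\|_{(K)}\le C\sqrt kJ^{-6}$. So at most $CkJ^{-10}$ entries of $Z_l$ exceed $1/J$. Let $\mathcal D$ collect these indices over all such runs, of which there are at most $J^4$.

Take $i\notin\mathcal D$. If $l_0=0$, then $u_{l_0}=0$. Otherwise Lemma 3 gives $\operatorname{sign}(v_i)u_{l_0,i}\ge-1/J$. If also $|v_i|\le2\tau$, then Lemma 3 and (1) give $|u_{l_0,i}|\le(2\tau+1)^3/2J^2\le1/J$. Since $\delta t\ge2/J$, (2) proves both inequalities at $l_0$. They propagate because $\Psi_l$ is odd and increasing and $|\zeta_{l,i}|\le t$. ∎

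**Theorem 1:** For all $\delta_0,\gamma\in(0,1)$ there is an $\alpha$ with the following property. Assume (A1)–(A3), and fix $S$. With probability $1-o(1)$ over $g$, simultaneously for all $\nu>0$, $s_0$ and $\epsilon$ satisfying (A4) and (A5), the algorithm of Fig. 1 stops within $J^4$ steps and
$$\|\hat s-s^{\rm or}\|^2\le B+|E-B|+\gamma\,(k\nu^2+B+|E|). \tag{10}$$

*Proof:* The quantity $B+|E-B|=\max\{E,2B-E\}$ is nondecreasing in $B$ and is at least $E_+$. By (4), it suffices to bound $\|\hat s-v_S\|^2$ by this quantity plus $C(\beta/\gamma)\Lambda$.

*Step 1: stopping at a large parameter.* Suppose that $\sigma_{l_*}>J$. Let $F=\{i\notin S:|p_{l_*,i}|>\sigma_{l_*}/2\}$. By Lemmas 1 and 3, $Z_{l_*,i}\ge\sigma_{l_*}/4$ on $F$. So (6) gives $|F|\le CkJ^{-14}$.

Every other coordinate outside $S$ is at least halved at each of the last $J$ steps. The final norm of these coordinates is at most $2^{-J}\sqrt m\,\sigma_0\le1/m$. Lemma 5 then proves the theorem. Hence we may assume that $l_0$ exists.

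*Step 2: a band with little energy.* Consider $i\in S$ with $|v_i|\le(1+\gamma/2)\tau$. Either $i$ is counted in $B$, or $|v_i|\le3|v_i-s_i^{\rm or}|/\gamma$. By (4), these entries of $v$ have total energy at most $B+o(\Lambda)$.

The interval $[(1+\beta)\tau,(1+\gamma/2)\tau]$ contains at least $\gamma/(20\beta)$ disjoint bands of the form $(h,(1+5\beta)h]$. Choose one in which the entries of $v_S$ have energy at most $C(\beta/\gamma)\Lambda$. Define
$$S_-=\{i\in S:|v_i|\le h\},\qquad S_+=\{i\in S:|v_i|>(1+5\beta)h\}.$$
Then $B_-=\|v_{S_-}\|^2$ satisfies $B_-\le B+o(\Lambda)$. Also define
$$F=\{i\notin S:\ i\in\mathcal D\ \text{ or }\ |z_i|\ge(1+\beta)\tau\}.$$
By Lemmas 1 and 6, $|F|\le4k/J$.

*Step 3: clean runs.* Let $b_l=P_l((1+\beta)h)\in[\delta\tau,2\tau]$. Call a run $l\ge l_0$ *clean* if it contains an accepted vector such that the shrinkages leading to it take $b_l$ to at most $m^{-3}b_l$.

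Let $w$ be the last accepted vector of a clean run. By Lemma 6, $|w_i|\le m^{-2}$ whenever $i\notin\mathcal D$ and $|v_i|\le h$. So Lemma 5 applies to $w$. Moreover, $S_-$ contributes at least $B_--o(k)$ to $\|w-v_S\|^2$. Thus
$$\|w-v_S\|^2\le E_++o(\Lambda),\qquad \|(w-v)_{S_+}\|^2\le(E-B_-)_++o(\Lambda). \tag{11}$$
If the last run is clean, the theorem follows.

Put $\bar\sigma=\delta\tau/(4\Theta)$. Suppose that $\sigma_{l_*}\ge\bar\sigma/4$. Then each step of the last run multiplies the orbit of $b_{l_*}$ by at most $1-e^{-C\Theta^2}=1-(\log m)^{-16C/\beta}$. For large $\alpha$, its $J$ steps make the run clean. We may therefore assume that the last run is not clean and that $\sigma_{l_*}<\bar\sigma/4$.

*Step 4: the error on $S$.* Let $e_l=\|(u_l-v)_{S_+}\|$. Consider a run with $\sigma_l\le\bar\sigma$, so that $b_l\ge2\Theta\sigma_l$.

Suppose first that the run is not clean. All its shrunken vectors except possibly the last are accepted, so Lemma 2(a) applies with $b=b_l$. For $i\in S_+\setminus\mathcal D$, Lemma 6 gives
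$$|p_{l,i}|\ge P_l((1+4\beta)h)\ge(1+2\beta)b_l.$$
Each such coordinate therefore loses at most $2\Delta\tau=o(1)$ during the run. Each coordinate in $\mathcal D$ loses at most $J\sigma_l\le J^2$. By (2),
$$e_{l+1}\le(1-\delta)e_l+o(\sqrt k). \tag{12}$$

Suppose next that the run is clean. It is then not the last, so $u_{l+1}$ is one shrinkage of the vector $w$ in (11). Let $i\in S_+$. If $|w_i|\ge\tau/2$, this shrinkage moves $w_i$ by at most $\tau e^{-2\Theta^2}=o(1)$. Otherwise $|w_i-v_i|\ge\tau/2$, and the move is at most $\bar\sigma=o(|w_i-v_i|)$. Hence
$$e_{l+1}^2\le(E-B_-)_++o(\Lambda). \tag{13}$$

Since $\sigma_0>\bar\sigma$, at least $J/4$ runs start with a parameter in $[\bar\sigma/2,\bar\sigma]$. At the first of them, $e_l\le C\sqrt kJ^2$ by (6). As $(1-\delta)^{J/4}J^2\to0$, iterating (12) and (13) gives $e_l^2\le(E-B_-)_++o(\Lambda)$ for $l=l_*$ and $l=l_*+1$.

On $S\setminus S_+$ we use the last bound of Lemma 3 and Step 2. Altogether,
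$$\|(u_l-v)_S\|^2\le\max\{E,B_-\}+C(\beta/\gamma)\Lambda,\qquad l\in\{l_*,l_*+1\}. \tag{14}$$
Write $u=u_{l_*}$. Substituting (14) into (7) gives
$$\Phi_T(u)\le(B_--E)_++C(\beta/\gamma)\Lambda\qquad\text{for every }T\subset S^c. \tag{15}$$

*Step 5: the error outside $S$.* It remains to show that the last projection does not admit many new noise coordinates. Write $\Psi=\Psi_{l_*-1}$ and $P=P_{l_*-1}$. Let $h_*$ be the least $y\ge\tau/2$ with $\Psi(P(y))\ge(1-\beta)P(y)$. It exists by (1). We split $S^c$ into four classes.

(i) *The set $F$.* Lemma 3 gives $\|\hat s_F\|\le\|z_F\|+\|Z_{l_*}\|_{(K)}=o(\sqrt k)$.

(ii) *The set $T$ of indices outside $S\cup F$ with $|z_i|\ge h_*+t$.* By Lemmas 3 and 6, the ratio $f_i=u_i/z_i$ lies in $[(1-2\beta)\delta,1+t]$. By (2),
$$|\hat s_i|\le((1-\delta)f_i+\delta+t)|z_i|.$$
For $f\in[\delta,1]$ we have
$$((1-\delta)f+\delta)^2\le1-(1-\delta)(1-f)\le2f-f^2,$$
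and the right side is at least $\delta$. Each $f_i$ is within $2\beta$ of $[\delta,1]$. Therefore
$$\|\hat s_T\|^2\le(1+C\beta)\Phi_T(u)\le(B_--E)_++C(\beta/\gamma)\Lambda.$$

Each term of $\Phi_T(u)$ is at least $\tau^2/C$. So (15) also gives
$$N(h_*+t)\le|T|+|F|\le C\Lambda/\tau^2=O(k). \tag{16}$$
By Lemma 1, $h_*+t>0.9\tau$. In particular $h_*>\tau/2$, so by continuity $b=P(h_*)$ satisfies $\Psi(b)=(1-\beta)b$. Also $b\ge\delta\tau/2\ge2\Theta\sigma_{l_*-1}$, and (1) gives $b\le J^2/\beta\le m$.

(iii) *Indices outside $S\cup F$ with $|z_i|\le(1-3\Delta)h_*$.* Lemma 6 gives
$$|p_{l_*-1,i}|\le P((1-2\Delta)h_*)\le(1-2\Delta)b.$$
Lemma 2(b) with $\Psi'=\Psi$ yields $|u_i|\le m^{-2}$. By (2),
$$|p_{l_*,i}|\le\delta(|z_i|+t)\le(1-2\Delta)\delta h_*\le(1-2\Delta)b.$$
The last run is at least as long as the preceding one. So Lemma 2(b) applies again, with $\Psi'=\Psi_{l_*}$, and gives $|\hat s_i|\le m^{-2}$.

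(iv) *The remaining indices.* They satisfy $(1-3\Delta)h_*<|z_i|<h_*+t$ and $|z_i|\le(1+\beta)\tau$. If there are any, then $h_*\le2\tau$, and the interval has length $o(1/\tau)$. By (3) and (16), their number is $o(\Lambda/\tau^2)+O(k/J)$. By Lemma 3, each has $|\hat s_i|\le2\tau$. Their total energy is therefore $o(\Lambda)$.

Add the four classes to (14), taken at $l=l_*+1$. This gives
$$\|\hat s-v_S\|^2\le\max\{E,B_-\}+(B_--E)_++C(\beta/\gamma)\Lambda.$$
The first two terms sum to $\max\{E,2B_--E\}$. Since $B_-\le B+o(\Lambda)$, the choice of $\beta$ completes the proof. ∎

**Corollary 1:** Assume (A1)–(A4) with $\alpha=\alpha(\delta_0,\gamma)$ large enough, and assume $k\ge J\sqrt n$. Let $B_0$ be the energy of the entries of $s_0$ smaller than $(1+\gamma)\tau$ in magnitude. The following hold with probability $1-o(1)$.

(a) If $\epsilon^2=n\nu^2+\theta$ with $0\le\theta\le2k\tau^2$, then, for a constant $C_\gamma$ depending only on $\gamma$,
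$$\|\hat s-s_0\|^2\le(1+\gamma)\max\{\theta,2B_0-\theta\}+C_\gamma k\nu^2.$$

(b) Suppose that $|s_{0,i}|\ge(1+\gamma)\tau$ for all $i\in S$. Then $\|\hat s-s_0\|^2$ is at most $(1+\gamma)k\nu^2$ for $\epsilon^2=(n-k)\nu^2$, and at most $(4+\gamma)k\nu^2$ for $\epsilon^2=n\nu^2$.

*Proof:* Apply Theorem 1 with $\gamma'$, a small multiple of $\gamma^2$, in place of $\gamma$. The squared residual of the oracle is $\chi^2_{n-k}$, so it equals $n-k+o(k)$ with probability $1-o(1)$. Thus $E=\epsilon^2-n+k+o(k)$, and (A5) holds. By (4), $\|s^{\rm or}-s_0\|^2=(1+o(1))k$.

Suppose that an index is counted in $B$ but has $|s_{0,i}|\ge(1+\gamma)\tau$. Then $|s_i^{\rm or}-s_{0,i}|\ge\gamma\tau/2\ge\gamma|s_i^{\rm or}|/4$. By (4) and the third bound of Lemma 1, such indices contribute $o(k)$ to $B$. Hence $\sqrt B\le\sqrt{B_0}+2\sqrt k$ in (a), and $B=o(k)$ in (b). Both claims follow from (10) and the triangle inequality. ∎

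**Remark.** For $\epsilon^2\approx n\nu^2$, the bound of [1] on the squared error is of order $n\nu^2$ and assumes global maximization. Corollary 1 concerns the computed vector. The choice $\theta=k\tau^2$ gives $(1+O(\gamma))k\tau^2$ for every admissible signal. The choice $\theta=0$ uses only the noise level. It gives $(2+O(\gamma))k\tau^2$ for every admissible signal, and about four times the oracle error for the signals in (b).

### 5. COMPARISON WITH OTHER ESTIMATORS

The comparison with SL0 and BP was made by simulation in [1]. Under the present assumptions it can be proved. Part (b) below is a form of the bias phenomenon of [9], and part (c) adapts the standard sparse-prior argument [5, 8]. Their short proofs are included because we need them for deterministic frames.

**Theorem 2:** Assume (A1)–(A3).

(a) Every $w$ with $Aw=x$ satisfies $\|w-s_0\|^2\ge\delta\nu^2\|g\|^2$. This includes the output of SL0 with any schedule.

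(b) Let $s_0$ have support $S$, with $|s_{0,i}|\ge\tau$ on $S$. With probability $1-o(1)$, for every $\epsilon\ge0$, every solution $w$ of $\mathcal P_{1,\epsilon}$ satisfies $\|w-s_0\|^2\ge\delta^2k\tau^2/100$.

(c) Fix amplitudes $b_1,\dots,b_k$ and $k$ disjoint blocks of $\lfloor m/k\rfloor$ indices. Form $s_0$ by placing $b_j$ at an independent uniform position in block $j$. With probability $1-o(1)$, any given estimator $w$, even one that knows the amplitudes, satisfies
$$\|w-s_0\|^2\ge(1-\gamma)\sum_{j:\,|b_j|\le(1-\gamma)\tau}b_j^2 .$$

*Proof:* (a) We have $A(w-s_0)=g$ and $\|A\|^2=1/\delta$.

(b) Let $r=s_0-w$ and $y=A^T(x-Aw)=z+A^TAr$. The optimality conditions give $|y_i|=\|y\|_\infty$ on the support of $w$. This also holds trivially if $\epsilon=0$ or $w=0$.

Suppose that the claim fails. Then $\|A^TAr\|\le\sqrt k\tau/10$, and $w$ is nonzero on at least $0.99k$ indices of $S$. At most $k$ entries of $A^TAr$ exceed $\tau/10$ in magnitude, while $N(0.9\tau)\ge kJ$. Hence $\|y\|_\infty\ge0.8\tau$, and $\|y_S\|\ge0.79\sqrt k\tau$. But $\|y_S\|\le2\sqrt k+\sqrt k\tau/10$, a contradiction.

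(c) Project block $j$ of $w$ onto the ball of radius $|b_j|$. This cannot increase the error. Fix a block with $|b_j|\le(1-\gamma)\tau$. Condition on the positions in the other blocks, and subtract their contribution from $x$. What remains is $y=b_ja_I+g$, where $a_I$ is a uniformly chosen column of the block.

Let $\Omega_i$ be the event $|\langle a_i,y\rangle|\le(1-\gamma/2)\tau\|a_i\|$. Given $I=i$, it has probability $1-o(1)$. On $\Omega_i$, the likelihood ratio of the hypothesis $I=i$ against pure noise is at most $(m/k)^{1-\gamma/2}$. Since $\sum_iw_i^2\le b_j^2$ on the block, a change of measure gives
$$\mathbb E\,w_I^2\le b_j^2\left(\frac{(m/k)^{1-\gamma/2}}{\lfloor m/k\rfloor}+o(1)\right)=o(b_j^2).$$
Sum over these blocks, and apply Markov's inequality and the triangle inequality. ∎

Consider the signals of Corollary 1(b), with the tolerance $\epsilon^2=n\nu^2$. Robust-SL0 improves on SL0 by a factor of order at least $n/k$. It improves on optimally tuned BP by a factor of order at least $\log(m/k)$.

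Part (c) with all $b_j=(1-\gamma)\tau$ shows that no estimator improves the worst-case constant obtained with $\theta=k\tau^2$. For general amplitudes and small $\gamma$, it shows that the bound obtained with $\theta=B_0$ is optimal up to a factor $1+O(\gamma)$. The only exceptions are the term $C_\gamma k\nu^2$ and the coefficients within a factor $1\pm\gamma$ of $\tau$.

### 6. CONCLUSIONS

The conditional projection was introduced as an inexpensive substitute for a barrier method. We have shown that it also has a statistical role. It keeps every rejected iterate almost sparse, and it sets the threshold from the residual. Under the assumptions of Corollary 1, suitable tolerances then give the minimax error on all admissible signals and the oracle error on strong ones, up to factors arbitrarily close to one.

The result is asymptotic, and the exponent $\alpha$ produced by the proof is very large. It does not cover the experiments of [1], which use $c=1/2$ and a dictionary that is not tight. Fast schedules, general frames and unbounded redundancy are not treated here.
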